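\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}[mytheorem]{Lemma}
\newdefinition{remark}{Remark}
\newdefinition{problem}{Problem}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{In-domain set-point control of a heat equation: a short proof by
comparison with a parabola}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the regulation theorem of Zheng and Zhu for a
one-dimensional heat equation with finitely many interior point actuators. The
assumptions are theirs: nonnegative Robin gains that are not both zero, an
initial state in $L^2$, and flat outputs of Gevrey order $1<\sigma<2$ that come
to rest in finite time. From that time on, the reference is an equilibrium of the
controlled system, and the error is trapped between two exponentially shrinking
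parabolas. No stability theorem is quoted, and the convergence obtained is uniform
in space, with an explicit rate. The weights that define the reference in the
arXiv version of the theorem need a correction of one sign and one index. We prove
the corrected statement and show that the correction is forced.
\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Regulation of the temperature of a rod by heat sources at interior points was
studied by Byrnes, Gilliam, Isidori and Shubov \cite{BGIS-ACC}, who obtained the
control from the zero dynamics of the system. Differential flatness offers a way
to write trajectories of the heat equation as series in the derivatives of a
Gevrey function \cite{LMR}. Zheng and Zhu \cite{ZZ} joined the two methods into an
explicit set-point controller with any finite number of actuators. Their main
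result \cite[Theorem~4]{ZZ} says that the regulation errors tend to zero when the
boundary gains are nonnegative and not both zero and the flat outputs are Gevrey
transitions of order $1<\sigma<2$.

The present paper is concerned with the proof of this result. In \cite{ZZ}, the
system is shown to be equivalent to one with Dirac sources and is split into
parallel subsystems. A matrix of Green's functions is proved invertible by
successive elimination, and the series are handled by the Cauchy--Hadamard theorem
and Stirling's formula. The error is then divided into three terms. The only
dynamical one, the distance from the state to equilibrium, is not estimated there:
its decay rests on exponential stability in $H^1$, quoted from \cite{BGIS-MCM}.

Our proof has two steps. First, once the flat outputs are at rest, each series
reduces to its constant term, and the reference is exactly the equilibrium that
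belongs to the controls. Second, the error, which then solves the unforced
equation, is bounded by a decaying multiple of one explicit parabola. Since this
bound is already pointwise, no $H^1$ stability, spectral theory or semigroup is
needed. The equivalence of models and the parallel subsystems are not needed
either. The series converge by the ratio test, and the matrix is invertible because
a piecewise affine equilibrium is determined by its values at the actuators. We
quote only the existence and uniqueness of weak solutions and the chain rule for
the positive part, neither of which concerns long-time behavior.

The tools are classical, and the contribution lies in using them to shorten and
complete the argument. The controller and the Green's function decomposition are
those of \cite{ZZ}. Passing through a steady state is the usual approach to
set-point problems \cite{AG,ZZ}, and the majorization of Gevrey series goes back at
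least to \cite{LMR}. For comparison with a positive supersolution see \cite{PW};
Karafyllis and Krstic \cite{KK1,KK2} use positive weights to the same effect in
sup-norm estimates for one-dimensional parabolic equations. Testing with a positive
part is Stampacchia's truncation method, which we use in the form found in
\cite{Wachsmuth}. Related truncations are applied to Robin problems in \cite{ZZD}.

One point about the statement must be made at the outset. With the weights printed
in \cite[(44)]{ZZ}, the theorem is false: a sign has to be reversed, and one $k_0$
has to be replaced by $k_1$. We prove it with these two corrections and with no
additional hypothesis. Remark~\ref{rem:weights} shows that no other values of the
weights at the actuators would work for all set-points. Equation numbers and
comments on \cite{ZZ} refer to its arXiv version; we have not compared it with the
journal version.

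Section~\ref{sec:setting} fixes the model and the notion of solution.
Section~\ref{sec:design} recalls the controller and shows that it is well defined.
Section~\ref{sec:planning} proves solvability and the regulation theorem.
Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion}
concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Setting}\label{sec:setting}

Fix points $0<x_1<\dots<x_m<1$ and gains $k_0,k_1\ge0$ with $k_0+k_1>0$. Write
$[\psi]_x=\psi(x^+)-\psi(x^-)$. The temperature $z$ is continuous across the
points $x_j$ and satisfies
\begin{subequations}\label{eq:system}
\begin{align}
 &z_t=z_{xx},\qquad x\in(0,1)\setminus\{x_1,\dots,x_m\},\quad t>0,\\
 &z_x(0,t)=k_0z(0,t),\qquad z_x(1,t)=-k_1z(1,t),\label{eq:bc}\\
 &[z_x]_{x_j}=u_j(t),\qquad j=1,\dots,m,\\
 &z(\cdot,0)=\phi\in L^2(0,1).
\end{align}
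\end{subequations}

\begin{problem}
For a reference $z^D(x,t)$, choose the controls $u_j$ so that each error
$e_i(t)=z(x_i,t)-z^D(x_i,t)$ tends to zero as $t\to\infty$.
\end{problem}

As in \cite{ZZ}, solutions are weak solutions with values in
$H^1=H^1(0,1)\subset C[0,1]$. We write $z(t)$ for $z(\cdot,t)$ and $\|\cdot\|_r$
for the norm of $L^r(0,1)$, and we put
\[
 a(f,v)=\int_0^1f_xv_x\,dx+k_0f(0)v(0)+k_1f(1)v(1).
\]
Multiplying by $v$ and integrating by parts on each subinterval turns
\eqref{eq:system} into
\begin{equation}\label{eq:weak}
 \langle z_t,v\rangle+a(z,v)=-\sum_{j=1}^mu_j(t)v(x_j)
 \qquad\text{for all }v\in H^1.
\end{equation}
Let $W(t_0,t_1)$ be the space of $f\in L^2(t_0,t_1;H^1)$ with
$f_t\in L^2(t_0,t_1;(H^1)')$; it is contained in $C([t_0,t_1];L^2)$. A
\emph{solution} is a function $z$ that belongs to $W(0,t_1)$ for every $t_1>0$,
satisfies \eqref{eq:weak} for almost every $t$, and has $z(0)=\phi$.

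We use two standard facts. The form $a$ is bounded on $H^1$ and satisfies
$a(v,v)+\|v\|_2^2\ge\|v\|_{H^1}^2$. Hence Lions' theorem
\cite[Theorem~10.9]{Brezis} gives exactly one solution for each $\phi\in L^2$ and
all locally square-integrable $u_j$. Next, for $f\in W(t_0,t_1)$ the positive part
$f^+=\max(f,0)$ lies in $L^2(t_0,t_1;H^1)$ and obeys the chain rules
\cite[Proposition~2.1 and Lemma~3.3]{Wachsmuth}
\begin{equation}\label{eq:chain}
 (f^+)_x=f_x\mathbf 1_{\{f>0\}},\qquad
 \|f^+(t_1)\|_2^2-\|f^+(t_0)\|_2^2=2\int_{t_0}^{t_1}\langle f_t,f^+\rangle\,dt.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control Design}\label{sec:design}

The flat outputs are $y_j(t)=\bar y_j\varphi_j(t)$, with amplitudes
$\bar y_j\in\mathbb R$. Each $\varphi_j$ is a \emph{Gevrey transition of order
$\sigma$ on $[0,T]$}: it is smooth, equals $0$ for $t\le0$ and $1$ for $t\ge T$,
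and for some $M,R>0$ satisfies
\begin{equation}\label{eq:gevrey}
 |\varphi_j^{(n)}(t)|\le MR^n(n!)^\sigma,\qquad n\ge0,\quad t\in\mathbb R.
\end{equation}
This covers the particular transitions prescribed in \cite[Theorem~4]{ZZ}.

For a power series $F(s)=\sum_nF_ns^n$, let $F(\partial_t)y=\sum_nF_ny^{(n)}$.
Consider the following entire functions of $s$:
\begin{align*}
 P(x,s)&=\cosh(x\sqrt s)+k_0\frac{\sinh(x\sqrt s)}{\sqrt s},\\
 Q(x,s)&=\cosh((1-x)\sqrt s)+k_1\frac{\sinh((1-x)\sqrt s)}{\sqrt s},\\
 X_j(x,s)&=-P(\min(x,x_j),s)\,Q(\max(x,x_j),s),\\
 U(s)&=(k_0k_1+s)\frac{\sinh\sqrt s}{\sqrt s}+(k_0+k_1)\cosh\sqrt s.
\end{align*}
In this notation, the zero-dynamics states and the controls of
\cite[(24), (26)]{ZZ} are
\begin{equation}\label{eq:series}
 \xi^j(x,t)=X_j(x,\partial_t)y_j(t),\qquad u_j(t)=U(\partial_t)y_j(t),
\end{equation}
and the $j$th reference signal is $z^d_j(t)=\xi^j(x_j,t)$ \cite[(9e)]{ZZ}. The
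constant terms of the symbols are
\[
 U(0)=\kappa:=k_0+k_1+k_0k_1>0,\qquad X_j(x,0)=\kappa\,G(x,x_j),
\]
where, with $p(x)=1+k_0x$ and $q(x)=1+k_1(1-x)$,
\begin{equation}\label{eq:green}
 G(x,\zeta)=-\frac{p(\min(x,\zeta))\,q(\max(x,\zeta))}{\kappa}<0
\end{equation}
is the Green's function of \cite[(30)]{ZZ}.

\begin{mylemma}\label{lem:series}
If $1<\sigma<2$, the series \eqref{eq:series} converge absolutely and uniformly
for $x\in[0,1]$ and $t\in\mathbb R$. For $t\ge T$,
\begin{equation}\label{eq:rest}
 u_j(t)=\kappa\bar y_j,\qquad z^d_j(t)=\kappa\bar y_j\,G(x_j,x_j).
\end{equation}
\end{mylemma}

\begin{proof}
The $n$th coefficients of $P$ and $Q$ are nonnegative and at most $(1+k_0)/(2n)!$
and $(1+k_1)/(2n)!$, respectively. Since $\sum_l\binom{2n}{2l}\le4^n$, that of
$X_j$ has modulus at most $(1+\kappa)4^n/(2n)!$. That of $U$ lies between $0$ and
$(\kappa+2n)/(2n)!$, so it obeys the same bound. By \eqref{eq:gevrey} and
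$(2n)!\ge(n!)^2$, the $n$th term of either series is bounded by a constant times
$(4R)^n(n!)^{\sigma-2}$, which is summable by the ratio test. For $t\ge T$, only
the terms with $n=0$ remain. \hfill$\Box$
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motion Planning}\label{sec:planning}

We begin with the equilibrium that belongs to the final values of the controls,
\begin{equation}\label{eq:zbar}
 \bar z(x)=\kappa\sum_{j=1}^m\bar y_j\,G(x,x_j).
\end{equation}

\begin{mylemma}\label{lem:steady}
For all $v\in H^1$,
\begin{equation}\label{eq:steady}
 a(\bar z,v)=-\sum_{j=1}^m\kappa\bar y_j\,v(x_j).
\end{equation}
Every list of set-points $\bar z(x_1),\dots,\bar z(x_m)$ is attained by exactly
one choice of the amplitudes.
\end{mylemma}

\begin{proof}
The function $G(\cdot,\zeta)$ is continuous, a multiple of $p$ on $[0,\zeta]$,
and a multiple of $q$ on $[\zeta,1]$. It therefore satisfies \eqref{eq:bc}, and its
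slope jumps at $\zeta$ by $(k_1p(\zeta)+k_0q(\zeta))/\kappa=1$. Thus $\bar z$ is
piecewise affine, satisfies \eqref{eq:bc}, and has
$[\bar z_x]_{x_j}=\kappa\bar y_j$. Integration by parts gives \eqref{eq:steady}.

Suppose that $\bar z$ vanishes at all the $x_j$. Then it vanishes between them. It
also vanishes on the two end intervals, where it is a multiple of $p>0$ or of
$q>0$. So all its slope jumps $\kappa\bar y_j$ are zero. The linear map
$(\bar y_j)\mapsto(\bar z(x_i))$ of $\mathbb R^m$ is thus injective, hence
bijective. \hfill$\Box$
\end{proof}

The next lemma is the only place where the dynamics are estimated. Put
\begin{equation}\label{eq:rate}
 k=\max(k_0,k_1)>0,\qquad C=1+\frac k2,\qquad \lambda=\frac kC.
\end{equation}

\begin{mylemma}\label{lem:barrier}
Let $w\in W(t_0,t_1)$ satisfy $\langle w_t,v\rangle+a(w,v)=0$ for almost every $t$
and all $v\in H^1$, and let $N=\|w(t_0)\|_\infty$ be finite. Then
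\[
 \|w(t_1)\|_\infty\le CNe^{-\lambda(t_1-t_0)}.
\]
\end{mylemma}

\begin{proof}
The reflection $x\mapsto1-x$ exchanges the gains, so we may assume $k_1=k$. The
parabola
\[
 h(x)=1+\frac k2(1-x^2)
\]
satisfies $1\le h\le C$ on $[0,1]$. For $v\ge0$ in $H^1$, integration by parts gives
\[
 a(h,v)=k\int_0^1v\,dx+k_0h(0)v(0)\ge\lambda\int_0^1hv\,dx.
\]
Hence $f=w-Ne^{-\lambda(t-t_0)}h$ satisfies $\langle f_t,v\rangle+a(f,v)\le0$ for
all such $v$. Take $v=f^+$. As $a(f,f^+)=a(f^+,f^+)\ge0$, we get
$\langle f_t,f^+\rangle\le0$. Since $f^+(t_0)=0$, \eqref{eq:chain} yields
$f^+(t_1)=0$, that is, $w(t_1)\le Ne^{-\lambda(t_1-t_0)}h$. The same holds for
$-w$. \hfill$\Box$
\end{proof}

\begin{mytheorem}[Zheng and Zhu, with corrected weights]\label{thm:main}
Let $k_0,k_1\ge0$ with $k_0+k_1>0$, let $\phi\in L^2(0,1)$, and let
$y_j=\bar y_j\varphi_j$, where $\bar y_j\in\mathbb R$ and the $\varphi_j$ are
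Gevrey transitions of order $1<\sigma<2$ on $[0,T]$. Define the reference by
$z^D(x,t)=\sum_{j=1}^m\gamma_j(x)z^d_j(t)$, with
\begin{equation}\label{eq:gamma}
 \gamma_j(x)=\frac{G(x,x_j)}{G(x_j,x_j)}
 =\frac{(k_0k_1+k_0+k_1)\,G(x,x_j)}{(k_0x_j+1)(k_1(x_j-1)-1)}.
\end{equation}
Then the solution of \eqref{eq:system} with the controls \eqref{eq:series}
satisfies
\[
 \|z(t)-z^D(t)\|_\infty=O(e^{-\lambda t})\qquad\text{as }t\to\infty,
\]
with $\lambda>0$ given by \eqref{eq:rate}. In particular, $e_i(t)\to0$ for
$i=1,\dots,m$.
\end{mytheorem}

\begin{proof}
By Lemma~\ref{lem:series} the controls are continuous, so the solution exists. For
$t\ge T$, \eqref{eq:rest} gives $u_j(t)=\kappa\bar y_j$ and $z^D(t)=\bar z$.
Subtracting \eqref{eq:steady} from \eqref{eq:weak}, we see that $w=z-z^D$
satisfies $\langle w_t,v\rangle+a(w,v)=0$ on $(T,\infty)$. Choose $t_0\ge T$ with
$w(t_0)\in H^1\subset L^\infty$; almost every $t_0\ge T$ will do. By
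Lemma~\ref{lem:barrier},
\[
 \|w(t)\|_\infty\le Ce^{-\lambda(t-t_0)}\|w(t_0)\|_\infty
\]
for every $t\ge t_0$. \hfill$\Box$
\end{proof}

The theorem includes the convergence at every point of the rod stated in
\cite[Remark~3]{ZZ}. Two comments on its formulation follow.

\begin{remark}\label{rem:weights}
The values $\gamma_j(x_i)$ are forced. If they are replaced by numbers $c_{ij}$,
the state does not change, so by the theorem and \eqref{eq:rest} the $i$th error
tends to
\[
 \kappa\sum_{j=1}^m\bar y_j\bigl(G(x_i,x_j)-c_{ij}G(x_j,x_j)\bigr).
\]
These limits vanish for all amplitudes exactly when $c_{ij}=\gamma_j(x_i)$. The
weights printed in \cite[(44)]{ZZ} are
\[
 -\frac{\kappa\,G(x,x_j)}{(k_0x_j+1)(k_0(x_j-1)-1)}
 =-\frac{1+k_1(1-x_j)}{1+k_0(1-x_j)}\,\gamma_j(x),
\]
and they fail this test because $\gamma_j>0$. The sign can be traced to
\cite[(28a)]{ZZ}, which has $\bar z_{xx}$ where the stationary form of
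\cite[(2a)]{ZZ} has $-\bar z_{xx}$.
\end{remark}

\begin{remark}
The definition of $e_i(t)$ presupposes that $z(t)$ is continuous in $x$, as it is
in the state space $H^1$ of \cite{ZZ}. For solutions as defined in
Section~\ref{sec:setting}, this holds at every $t>T$, and not just at almost every
$t$. Indeed, apply Lemma~\ref{lem:barrier} to $w(t+\delta)-w(t)$, where
$w=z-\bar z$, and average over the starting time. For $\delta,\eta>0$ and
$t\ge T+\eta$ this gives
\[
 \|w(t+\delta)-w(t)\|_\infty
 \le\frac C\eta\int_T^{T+\eta}\|w(\tau+\delta)-w(\tau)\|_\infty\,d\tau.
\]
The right side tends to zero with $\delta$, by continuity of translations in
$L^2_{\mathrm{loc}}([T,\infty);H^1)$. So $w$ is continuous from $(T,\infty)$ into
$L^\infty$. It lies in the closed subspace $C[0,1]$ for almost every $t>T$, and
hence for all of them.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
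\section{An Example}\label{sec:example}

Take one actuator at $x_1=1/2$ and gains $k_0=k_1=2$. Then $\kappa=8$ and
$G(x_1,x_1)=-1/2$. The set-point $\bar z(x_1)=1$ requires $\bar y_1=-1/4$, and for
$t\ge T$ we have
\[
 u_1(t)=-2,\qquad z^d_1(t)=1,\qquad z^D(x,t)=\bar z(x)=1-|x-\tfrac12|.
\]
The boundary conditions and the slope jump $-2$ can be read off from this formula.
The parabola is $h(x)=2-x^2$ and the rate is $\lambda=1$, so
$z(x_1,t)=1+O(e^{-t})$ for every $\phi\in L^2$. The weight printed in
\cite[(44)]{ZZ} equals $-1$ at $x_1$. With it, the reference at $x_1$ would settle
at $-1$ and the error would tend to $2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

With its weights corrected, the regulation theorem of Zheng and Zhu follows under
its original assumptions from the constant terms of the flatness series and one
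comparison with a parabola. The Gevrey condition serves only to define the controls
and the reference during the transition. The proof also shows that the error decays
uniformly along the rod, at an exponential rate of at least $2k/(2+k)$, where $k$
is the larger boundary gain. This rate does not depend on the number or the
positions of the actuators.

\end{document}
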